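\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks[3]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathsf{E}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\mmse}{mmse}

\title{Nyquist Sampling Is Asymptotically Optimal for the\\ Entropy-Constrained Dither-Quantized Gaussian Channel\\ at High Resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A block of outputs of the average-power-limited Gaussian channel is mapped linearly to any number of samples. These are quantized uniformly, with independent subtractive dithers and without feedback. Their joint entropy given the dither is limited to $\sR$ nats per channel use. It is shown that the smallest loss in capacity, over all block lengths, linear maps and input distributions, is $(\frac{\pi e}{12}+o(1))\,\mathsf{SNR}\,e^{-2\sR}$ as $\sR\to\infty$. Nyquist sampling attains this constant, and uniform oversampling by any fixed factor does not. The main step is a sharp extension of the Gish--Pierce bound. For a white Gaussian source of unit variance, every quantizer of this kind with mean-square error $D$ has an entropy of at least $\frac12\log\frac1D+\frac12\log\frac{\pi e}{6}-0.3D$ per source symbol, even under optimal nonlinear reconstruction. In the high-resolution limit, the same constant applies without dither to any fixed full-rank map with rationally independent rows.
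\end{abstract}

\section{Introduction}
We ask whether a receiver that uses dithered uniform quantization should spend its bits on more samples or on finer ones. We answer this question in the high-resolution limit, both for channel capacity and for mean-square error.

Koch \cite{koch14} analyzed the capacity of the dither-quantized Gaussian channel at the Nyquist rate; bounds for quantizers with finitely many levels were obtained recently in \cite{asw26}. The long-term goal stated in \cite{koch14} is to understand how capacity trades sampling rate against resolution. For one-bit quantizers, oversampling is known to raise capacity \cite{kochlapidoth10}. Additional samples also produce additional bits, however. We therefore compare receivers at equal output entropy, which is the usual measure of rate for infinite-level quantizers. Entropy-limited receivers have also been considered in the context of relaying \cite{homri18}.

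At the Nyquist rate, the entropy of a fine uniform quantizer exceeds the rate-distortion function by
\begin{equation}
\label{eq:GP}
\frac12\log\frac{\pi e}{6}\ \text{nats}\approx0.254\ \text{bit}
\end{equation}
per sample. This is the constant of Gish and Pierce \cite{gishpierce68}; for dithered quantizers, see \cite{ziv85}, \cite{zamirfeder92}. The loss is caused by the cubic shape of the cells, and good high-dimensional lattice quantizers avoid it \cite{zamirfeder96}. Oversampling cuts the signal space along additional directions and yields cells with more facets. One might hope to recover part of \eqref{eq:GP} in this way.

Zamir and Feder \cite{zamirfeder95} studied oversampled, entropy-coded, dithered quantization with \emph{linear} reconstruction. They found that, at fixed distortion, the rate generally increases above the Nyquist rate. Their generalized entropy-power inequality \cite{zamirfeder93} implies that linear reconstruction cannot improve on \eqref{eq:GP}. Kipnis, Eldar, and Goldsmith \cite{kipnis18} reached a similar conclusion on the sampling rate for a linear model of pulse-code modulation.

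These results do not settle the question, because linear reconstruction is far from optimal. With step size $\Delta$ and oversampling factor $L$, its error is of order $\Delta^2/L$, whereas nonlinear reconstruction can attain the order $\Delta^2/L^2$ \cite{thaovetterli94}--\cite{rangangoyal01}. With suitable lossless coding, oversampling can even make the error decay exponentially in the bit rate \cite{cvetkovicvetterli98}. A converse for channel capacity must allow for this nonlinear gain.

We show that \eqref{eq:GP} remains the exact optimum under arbitrary linear sampling and arbitrary decoding, provided that the dithers are independent and there is no feedback. The bound is nonasymptotic, and its error term per symbol depends neither on the block length nor on the number of samples. From it we deduce the exact high-resolution behavior of capacity, with no restriction on the input beyond its average power.

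The proof compares the entropy of the estimation error with that of the difference of two independent copies, as is done in the study of entropy jumps \cite{bbn03}. We evaluate this jump by adding samples at random, in the manner of the area theorem \cite{akt04}, and we bound the entropy of the difference by the entropic Brascamp--Lieb inequality \cite{carlencordero09}. In the high-resolution limit, both steps are exact for cubic cells. Redundant samples weaken the second step and strengthen the first. The main work is to show that the gain outweighs the loss.

Section~\ref{sec:channel} describes the model. Section~\ref{sec:entropy} states and proves the results on entropy and distortion, and Section~\ref{sec:capacity} those on capacity. Section~\ref{sec:conclusion} discusses what remains open. Two scalar lemmas are proved in the appendices.

\section{Channel Model and Capacity}
\label{sec:channel}
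A block of $n$ Nyquist-rate channel outputs is given by
\begin{equation}
Y=X+N,\qquad N\sim\mathcal N(0,\sigma^2I_n),\qquad \E|X|^2\le n\sP
\end{equation}
where $X$ and $N$ are independent, $\sP>0$, and $|\cdot|$ is the Euclidean norm. The receiver applies a matrix $A\in\Reals^{M\times n}$ with nonzero rows $a_1,\ldots,a_M$ and forms
\begin{equation}
Q=\lfloor AY+U\rfloor
\end{equation}
componentwise. The dither $U$ is uniform on $[-\frac12,\frac12]^M$, independent of $(X,N)$, and known to the decoder. The step sizes are absorbed into the rows of $A$ and may differ between samples. The choice $A=I_n/\Delta$ is the channel of \cite{koch14} without a peak constraint. Logarithms are natural.

Let $S\triangleq AY+U$. The probability that $Q=i$ given $U=u$ equals the density of $S$ at $i-u+(\frac12,\ldots,\frac12)$. As in \cite{zamirfeder92} and \cite[App.~A]{koch14}, this gives
\begin{equation}
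\label{eq:equiv}
H(Q|U)=h(S)=I(Y;S),\qquad I(X;Q|U)=I(X;S).
\end{equation}
Likewise, the minimum mean-square error (MMSE) in estimating $Y$ is the same from $(Q,U)$ as from $S$.

We define the entropy-constrained capacity as
\begin{equation}
\label{eq:cap}
C(\sP,\sR)\triangleq\sup\frac1nI(X;Q|U)
\end{equation}
where the supremum is over all $n$, $M$, $A$, and distributions of $X$ such that $\E|X|^2\le n\sP$ and $H(Q|U)\le n\sR$. It is at most the unquantized capacity $C(\sP)=\frac12\log(1+\sP/\sigma^2)$.

To measure redundancy, let $p_j$ be the $j$-th diagonal entry of the orthogonal projection onto the range of $A$. Then $0<p_j\le1$ and $\sum_jp_j=\operatorname{rank}A$. All $p_j$ equal one if, and only if, the rows are linearly independent. We say that $A$ \emph{oversamples uniformly by the factor $L$} if $M=Ln$ and $p_j=1/L$ for all $j$. This is the case when a periodic bandlimited signal with $n$ degrees of freedom is sampled at $Ln$ equispaced times per period. We write $C_L(\sP,\sR)$ for the supremum \eqref{eq:cap} restricted to such matrices.

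\section{Entropy and Distortion}
\label{sec:entropy}
In this section the quantizer input is white Gaussian. We bound the output entropy in terms of the error of the best estimator.

\subsection{Main Results}
\begin{theorem}
\label{thm:main}
Let $Z\sim\mathcal N(0,I_n)$, let $A$ be any $M\times n$ matrix with nonzero rows, and let $U$ be uniform on $[-\frac12,\frac12]^M$ and independent of $Z$. Put $S=AZ+U$ and $\Sigma=\E\Cov(Z|S)$. Then
\begin{equation}
\label{eq:main}
I(Z;S)\ge\frac12\log\frac1{\det\Sigma}+\frac n2\log\frac{\pi e}{6}+\frac1{5000}\sum_{j=1}^M\min\{p_j,1-p_j\}-\frac3{10}\tr\Sigma.
\end{equation}
If $p_j\le1/L$ for all $j$, then also
\begin{equation}
\label{eq:fast}
I(Z;S)\ge\frac12\log\frac1{\det\Sigma}+\frac n2\Bigl(1-\sqrt{8/L}\Bigr)\log2-\frac12\tr\Sigma.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sub:proof_main}.
\end{proof}

For $0<D<1$, let $R^*(D)$ be the infimum of $H(Q|U)/n$ over all $n$, $M$, and $A$ for which $Z$ can be estimated with mean-square error at most $D$ per component. Then
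\begin{equation}
\label{eq:RD}
\frac12\log\frac{\pi e}{6}-0.3D\le R^*(D)-\frac12\log\frac1D\le\frac12\log\frac{\pi e}{6}.
\end{equation}
The lower bound follows from \eqref{eq:equiv}, \eqref{eq:main}, and $\det\Sigma\le(\tr\Sigma/n)^n$. For the upper bound, take $n=M=1$ and a step size with $\Delta^2/12=D/(1-D)$, use the linear estimator, and bound $h(S)$ by the Gaussian entropy. So the constant \eqref{eq:GP} in Theorem~\ref{thm:main} cannot be improved. By \eqref{eq:fast}, the high-resolution loss under very fast uniform sampling is asymptotically at least half a bit.

The high-resolution limit of Theorem~\ref{thm:main} is an inequality for sections of the cube. For $A$ of rank $n$, let
\[
K(u)\triangleq\bigl\{z\in\Reals^n\colon u-Az\in[-\tfrac12,\tfrac12]^M\bigr\}
\]
and let $\Cov K(u)$ be the covariance matrix of the uniform distribution on $K(u)$.

\begin{corollary}
\label{cor}
Let $A$ have rank $n$ and nonzero rows.
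\begin{enumerate}
\item[i)] We have
\begin{equation}
\label{eq:geom}
\E\log\vol K(U)\le\frac12\log\det\bigl(12\,\E\Cov K(U)\bigr)
\end{equation}
with equality if, and only if, $M=n$.
\item[ii)] Suppose that the rows of $A$ are linearly independent over the rationals. Let $Z\sim\mathcal N(0,I_n)$, and let $D_\Delta$ be the MMSE per component of $Z$ given the undithered output $\lfloor AZ/\Delta\rfloor$. Then
\begin{equation}
\varliminf_{\Delta\downarrow0}\left\{\frac1nH\bigl(\lfloor AZ/\Delta\rfloor\bigr)-\frac12\log\frac1{D_\Delta}\right\}\ge\frac12\log\frac{\pi e}{6}
\end{equation}
and the inequality is strict if $M>n$.
\end{enumerate}
\end{corollary}
\begin{proof}
See Section~\ref{sub:proof_cor}.
\end{proof}

The inequality of \cite{zamirfeder93} gives \eqref{eq:geom} with $\E\Cov K(U)$ replaced by $(12A^{\mathsf T}A)^{-1}$. This is the error covariance of linear reconstruction, which can be larger by an unbounded factor. The hypothesis of Part~ii) holds for almost every $A$.

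\subsection{Proof of Theorem~\ref{thm:main}}
\label{sub:proof_main}
Define
\begin{equation}
\kappa\triangleq\frac12\log\frac\pi3,\qquad\Gamma(w)\triangleq\max\left\{0,\ \kappa w-\frac{1-w}{36}\right\},\quad0\le w\le1.
\end{equation}
Note that $0.023<\kappa<0.0231$, that $\Gamma$ is nondecreasing, and that
\begin{equation}
\label{eq:min}
\kappa w-\Gamma(w)=\min\left\{\kappa w,\frac{1-w}{36}\right\}.
\end{equation}

\subsubsection{Two scalar lemmas}
The first lemma concerns the difference of two independent dithers.

\begin{lemma}
\label{lem:tri}
Let $T$ have the density $1-|t|$ on $[-1,1]$. Let $V$ be jointly distributed with $T$, and suppose that $w\triangleq6\mmse(T|V)>0$. Then
\[
w\left[\frac12\log\frac{2\pi ew}{6}-h(T|V)\right]\ge\Gamma(w).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:tri}.
\end{proof}

The second lemma describes one sample $\xi$ when the other samples, collected in $V$, have been observed. Let $U_0$ and $U_0'$ be uniform on $[-\frac12,\frac12]$ and independent of each other and of $(\xi,V)$. Observing $\xi+U_0$, or both $\xi+U_0$ and $\xi+U_0'$, confines $\xi$ to an interval $[\alpha,\beta]$. Let $\rho$ be the conditional density of $\xi$ given $V$ and these observations, and let $\mu$ be its mean. We call
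\[
\rho(\alpha)(\mu-\alpha)+\rho(\beta)(\beta-\mu)
\]
the \emph{flux}, where $\rho(\alpha)$ and $\rho(\beta)$ are limits from inside the interval.

\begin{lemma}
\label{lem:sample}
Let $(\xi,V)$ have a jointly log-concave density on $\Reals\times\Reals^k$, $k\ge0$. Then there exist $r\in[0,1]$ and $d\ge0$ such that, with $c\triangleq r+d$:
\begin{enumerate}
\item[i)] $I(\xi;\xi+U_0'\,|\,V,\xi+U_0)=(c+d)/2$;
\item[ii)] the expected flux is $c$ for one observation and $c+d$ for two;
\item[iii)] $12\mmse(\xi\,|\,V,\xi+U_0)\ge r$;
\item[iv)] $\kappa r-\Gamma(r)\le0.216\,d$ and $r\le8c^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:sample}.
\end{proof}

\subsubsection{Two independent copies}
Let $(Z',U',S')$ be an independent copy of $(Z,U,S)$. Put $W=Z-Z'$ and $\bar Z=(Z+Z')/2$. This change of variables preserves volume, and $\bar Z\sim\mathcal N(0,I_n/2)$ is independent of $W$. Given $W$, observing $(S,S')$ is equivalent to observing $(A\bar Z+U,A\bar Z+U')$. The chain rule therefore yields
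\[
2h(Z|S)=h(W|S,S')+h(\bar Z\,|\,A\bar Z+U,A\bar Z+U').
\]
We write this as
\begin{equation}
\label{eq:double}
h(Z|S)=h(W|S,S')-\Lambda,\qquad\Lambda\triangleq h(Z|S)-h(\bar Z\,|\,A\bar Z+U,A\bar Z+U').
\end{equation}
We shall bound $h(W|S,S')$ from above and $\Lambda$ from below.

\subsubsection{The entropy of the difference}
Let
\[
w_j\triangleq12\,a_j^{\mathsf T}\Sigma a_j=12\mmse(U_j|S).
\]
The vector $S$ determines the component of $U$ orthogonal to the range of $A$. The $j$-th entry of the remaining component has variance $p_j/12$, so
\begin{equation}
\label{eq:wp}
w_j\le p_j.
\end{equation}
Comparison with the linear estimator gives $\Sigma\preceq(I_n+12A^{\mathsf T}A)^{-1}$. Hence the unit vectors $u_j=\Sigma^{1/2}a_j/|\Sigma^{1/2}a_j|$ satisfy
\[
\sum_{j=1}^Mw_ju_ju_j^{\mathsf T}=12\,\Sigma^{1/2}A^{\mathsf T}A\Sigma^{1/2}\preceq I_n.
\]
By the spectral theorem, we can append further unit vectors and nonnegative weights so that the sum equals $I_n$. All the weights together then sum to $n$.

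The entropic Brascamp--Lieb inequality \cite{carlencordero09} states that, for such a decomposition of the identity, $h(G)\le\sum_jw_jh(u_j^{\mathsf T}G)$ for every random vector $G$ with a density and finite second moment. We apply it to $G=(2\Sigma)^{-1/2}W$ conditionally on $(S,S')$, and average. Every $u_j^{\mathsf T}G$ has average conditional variance one, so for the appended directions we bound the conditional entropy by $\frac12\log2\pi e$. For $j\le M$, we have $a_j^{\mathsf T}W=S_j-S_j'-T_j$, where $T_j=U_j-U_j'$ is triangular and $\mmse(T_j|S,S')=w_j/6$. Lemma~\ref{lem:tri} thus gives
\begin{equation}
\label{eq:BL}
h(W|S,S')\le\frac12\log\det(4\pi e\Sigma)-\sum_{j=1}^M\Gamma(w_j).
\end{equation}
Define the deficit
\[
\Theta\triangleq n\kappa-\sum_{j=1}^M\Gamma(w_j).
\]
Since $\frac12\log\frac{4\pi e}{12}=\kappa+\frac12$, it follows from \eqref{eq:double} and \eqref{eq:BL} that
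\begin{equation}
\label{eq:reduce}
h(Z|S)\le\frac12\log\det(12\Sigma)+\Theta-\Bigl(\Lambda-\frac n2\Bigr).
\end{equation}
Furthermore, by \eqref{eq:min}, \eqref{eq:wp}, $\sum_jp_j\le n$, and $\kappa<1/36$,
\begin{equation}
\label{eq:Theta_LB}
\Theta\ge\sum_j\bigl(\kappa p_j-\Gamma(p_j)\bigr)\ge\kappa\sum_j\min\{p_j,1-p_j\}.
\end{equation}

\subsubsection{An exact expression for $\Lambda$}
For $\lambda\ge1$ and $J\subseteq\{1,\ldots,M\}$, consider the following experiment. The vector $Z_\lambda\sim\mathcal N(0,I_n/\lambda)$ is observed through $AZ_\lambda+U$ and through $a_j^{\mathsf T}Z_\lambda+U_j'$, $j\in J$. Let $h_J(\lambda)$ be its conditional entropy and $\Sigma_J(\lambda)$ its average conditional covariance.

Increasing $\lambda$ by $t$ has the same effect on these quantities as observing $\sqrt tZ_\lambda$ in independent standard Gaussian noise. Indeed, this observation leaves a Gaussian vector of covariance $I_n/(\lambda+t)$, whose known mean can be subtracted from all samples. Consequently,
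\begin{equation}
\label{eq:IMMSE}
\Sigma_J(\lambda)\preceq\Sigma,\qquad h_J'(\lambda)=-\tfrac12\tr\Sigma_J(\lambda).
\end{equation}
The second relation is the identity of \cite{gsv05}: the derivative of mutual information with respect to the SNR is half the MMSE.

For $\theta\in[0,1]$, let $\lambda=1+\theta$, and let $J$ contain each index independently with probability $\theta$. Put
\[
F(\theta)=\E h_J(1+\theta),\qquad s(\theta)=\E\tr\Sigma_J(1+\theta)\le\tr\Sigma.
\]
Then $\Lambda=F(0)-F(1)$.

For fixed $j$ and $J$, let $\xi=a_j^{\mathsf T}Z_\lambda$, and let $V$ consist of all observations that belong to rows other than $j$. The pair $(\xi,V)$ is the image of a log-concave vector under a surjective linear map, so it has a log-concave density. Here we use Pr\'ekopa's theorem \cite{prekopa73} that marginals of log-concave functions are log-concave. Let $r_j$, $d_j$, and $c_j$ be the numbers provided by Lemma~\ref{lem:sample}. They depend on $J$ only through $J\setminus\{j\}$. Define
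\[
\bar r(\theta)=\sum_j\E r_j,\qquad\bar d(\theta)=\sum_j\E d_j,\qquad\bar c(\theta)=\bar r(\theta)+\bar d(\theta).
\]
By Part~i) of the lemma, $h_{J\setminus\{j\}}-h_{J\cup\{j\}}=(c_j+d_j)/2$. Differentiating the finite sum that defines $F$ and using \eqref{eq:IMMSE}, we obtain
\begin{equation}
\label{eq:Fprime}
-F'(\theta)=\tfrac12\bigl(\bar c(\theta)+\bar d(\theta)+s(\theta)\bigr).
\end{equation}

A second relation comes from the divergence theorem. Given all observations, $Z_\lambda$ has a density $\varphi$ proportional to $e^{-\lambda|z|^2/2}$ on a polyhedron $\bigcap_j\{\alpha_j\le a_j^{\mathsf T}z\le\beta_j\}$. With probability one, no two of the bounding hyperplanes coincide. Let $\hat z$ be the mean of $\varphi$. The divergence of the field $(z-\hat z)\varphi(z)$ integrates to $n-\lambda\tr\Cov\varphi$. The outflow through the two faces that belong to row $j$ is the flux of $a_j^{\mathsf T}Z_\lambda$. Taking expectations and using Part~ii) of the lemma gives
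\begin{equation}
\label{eq:Euler}
n=\bar c(\theta)+\theta\bar d(\theta)+(1+\theta)s(\theta).
\end{equation}
We eliminate $\bar c$ from \eqref{eq:Fprime} and integrate:
\begin{equation}
\label{eq:Lambda}
\Lambda-\frac n2=\Omega-\frac12\int_0^1\theta s(\theta)\dd\theta\ge\Omega-\frac14\tr\Sigma,\qquad\Omega\triangleq\frac12\int_0^1(1-\theta)\bar d(\theta)\dd\theta.
\end{equation}

\subsubsection{The gain $\Omega$ covers the deficit $\Theta$}
By Part~iii) of Lemma~\ref{lem:sample} and \eqref{eq:IMMSE},
\begin{equation}
\label{eq:rw}
r_j\le12\,a_j^{\mathsf T}\Sigma_{J\setminus\{j\}}(\lambda)\,a_j\le w_j.
\end{equation}
Part~iv) then gives $\Gamma(w_j)\ge\Gamma(r_j)\ge\kappa r_j-0.216\,d_j$. We average over $J$, sum over $j$, and use \eqref{eq:Euler} in the form $n-\bar r=(1+\theta)(\bar d+s)$. This yields, for every $\theta$,
\begin{equation}
\label{eq:pointwise}
\Theta-2\kappa\tr\Sigma\le\bigl(0.216+\kappa(1+\theta)\bigr)\bar d(\theta).
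\end{equation}
The probability density $2(1-\theta)$ on $[0,1]$ has mean $1/3$. If the left-hand side of \eqref{eq:pointwise} is nonnegative, then Jensen's inequality gives
\begin{equation}
\label{eq:Omega}
\Omega\ge\frac{\Theta-2\kappa\tr\Sigma}{4(0.216+4\kappa/3)}\ge1.01\,(\Theta-2\kappa\tr\Sigma)
\end{equation}
because the denominator is less than $0.9872$. Otherwise the final bound in \eqref{eq:Omega} holds because $\Omega\ge0$.

Combining \eqref{eq:reduce}, \eqref{eq:Lambda}, and \eqref{eq:Omega}, we obtain
\[
h(Z|S)\le\frac12\log\det(12\Sigma)-\frac{\Theta}{100}+\Bigl(\frac14+2.02\kappa\Bigr)\tr\Sigma.
\]
The last coefficient is less than $0.3$, and $\kappa/100>1/5000$. Thus \eqref{eq:main} follows from \eqref{eq:Theta_LB} and $I(Z;S)=\frac n2\log2\pi e-h(Z|S)$.

\subsubsection{Fast sampling}
To prove \eqref{eq:fast}, put $\zeta=\sqrt{8/L}$. We may assume $\zeta<1$, since otherwise the claim follows from $h(Z|S)\le\frac12\log\det(2\pi e\Sigma)$. By \eqref{eq:wp} and \eqref{eq:rw}, $r_j\le1/L$. Together with $r_j\le8c_j^2$, this gives $r_j\le\zeta c_j$, so $\bar d\ge(1-\zeta)\bar c$. By \eqref{eq:Euler} and $\bar d\le\bar c$, we also have $\bar c\ge n/(1+\theta)-s$. Hence, by \eqref{eq:Fprime},
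\[
-F'(\theta)\ge\Bigl(1-\frac\zeta2\Bigr)\frac n{1+\theta}-\frac12\tr\Sigma.
\]
It follows that $\Lambda\ge n(1-\zeta/2)\log2-\frac12\tr\Sigma$. Inserting this into \eqref{eq:double}, and using \eqref{eq:BL} with $\Gamma\ge0$, proves \eqref{eq:fast}.

\subsection{Proof of Corollary~\ref{cor}}
\label{sub:proof_cor}
\subsubsection{Part i)}
We apply Theorem~\ref{thm:main} to $A/\Delta$, which has the same $p_j$ as $A$. The conditional law of $Z$ is the standard Gaussian law restricted to the cell $Z+\Delta K(U)$. Since $A$ has rank $n$, the sets $K(U)$ are uniformly bounded. The logarithm of the Gaussian density therefore varies by $O(\Delta|Z|+\Delta^2)$ over the cell. By dominated convergence, as $\Delta\downarrow0$,
\[
h(Z|S)-n\log\Delta\to\E\log\vol K(U),\qquad\Sigma/\Delta^2\to\E\Cov K(U).
\]
Thus \eqref{eq:main} yields \eqref{eq:geom}, with a gap of at least $\frac1{5000}\sum_j\min\{p_j,1-p_j\}$. This is positive if $M>n$. If $M=n$, then $K(U)$ is a parallelepiped of volume $1/|\det A|$ and covariance $(12A^{\mathsf T}A)^{-1}$, and equality holds.

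\subsubsection{Part ii)}
Up to its boundary, the cell containing $Z$ is $Z+\Delta K(U_\Delta)$, where
\[
U_\Delta=(\tfrac12,\ldots,\tfrac12)-AZ/\Delta+\lfloor AZ/\Delta\rfloor.
\]
For every nonzero $k\in\mathbb Z^M$ we have $A^{\mathsf T}k\ne0$, and so
\[
\bigl|\E e^{2\pi\mathrm{i}k^{\mathsf T}U_\Delta}\bigr|=e^{-2\pi^2|A^{\mathsf T}k|^2/\Delta^2}\to0.
\]
Hence $U_\Delta$ converges in law to $U$. On the open cube, $\Cov K(\cdot)$ is continuous and bounded, and $\log\vol K(\cdot)$ is continuous and bounded from above. As in Part~i), $nD_\Delta/\Delta^2\to\tr\E\Cov K(U)$. Since the uniform law maximizes entropy on each cell,
\[
H\bigl(\lfloor AZ/\Delta\rfloor\bigr)\ge h(Z)-n\log\Delta-\E\log\vol K(U_\Delta).
\]
The limit superior of the last expectation is at most $\E\log\vol K(U)$. The claim now follows from Part~i) and the inequality of arithmetic and geometric means.

\section{Channel Capacity}
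\label{sec:capacity}
We now determine how fast $C(\sP,\sR)$ approaches the unquantized capacity.

\subsection{Main Result}
\begin{theorem}
\label{thm:cap}
For the channel of Section~\ref{sec:channel} and every $\sP>0$,
\begin{equation}
\label{eq:cap_limit}
\lim_{\sR\to\infty}e^{2\sR}\bigl(C(\sP)-C(\sP,\sR)\bigr)=\frac{\pi e}{6}\cdot\frac{\sP}{2\sigma^2}.
\end{equation}
The limit is attained by Nyquist sampling with Gaussian inputs. For uniform oversampling by a rational factor $L>1$,
\begin{equation}
\label{eq:cap_L}
\varliminf_{\sR\to\infty}e^{2\sR}\bigl(C(\sP)-C_L(\sP,\sR)\bigr)\ge\max\left\{\frac{\pi e}{6}e^{\min\{L-1,1\}/2500},\ 2^{1-\sqrt{8/L}}\right\}\frac{\sP}{2\sigma^2}.
\end{equation}
\end{theorem}
\begin{proof}
See Section~\ref{sub:proof_cap}.
\end{proof}

In \eqref{eq:cap_limit}, the block length, the number of samples, the matrix, and the input may all depend on $\sR$. The input need not be Gaussian or memoryless, so Theorem~\ref{thm:main} does not apply to the channel output. We shall apply it to a small part of the noise instead.

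\subsection{Proof of Theorem~\ref{thm:cap}}
\label{sub:proof_cap}
By scaling, we assume $\sigma^2=1$ and write $v=1+\sP$.

\subsubsection{Achievability}
Let $n=M=1$, $A=1/\Delta$, $X\sim\mathcal N(0,\sP)$, and $\tau=\Delta^2/12$. Then $h(S)\le\frac12\log\bigl(\frac{\pi e}{6}\frac{v+\tau}{\tau}\bigr)$. Setting this bound equal to $\sR$ gives $\tau=(1+o(1))\frac{\pi e}{6}ve^{-2\sR}$. Linear estimation of $X$ yields
\[
I(X;S)\ge\frac12\log\Bigl(1+\frac{\sP}{1+\tau}\Bigr)=C(\sP)-\frac{\sP\tau}{2v}+O(\tau^2)
\]
which attains the right-hand side of \eqref{eq:cap_limit}.

\subsubsection{From capacity loss to estimation error}
Fix any admissible $n$, $A$, and $X$, and let $\varepsilon=C(\sP)-I(X;S)/n$. For $\lambda\ge1$, let $Z_\lambda\sim\mathcal N(0,I_n/\lambda)$ and
\[
\delta_\lambda^2\triangleq\E\bigl|Z_\lambda-\E[Z_\lambda\,|\,AZ_\lambda+U]\bigr|^2.
\]
We claim that
\begin{align}
\delta_\lambda^2&\le\Bigl(\frac{4v^2}{\sP^2(1-1/\lambda)}+4v\Bigr)n\varepsilon,&&\lambda>1\label{eq:rough}\\
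\frac{\sP}{2v}\delta_\lambda^2&\le\bigl(1+O(\lambda^{-1/2})\bigr)n\varepsilon,&&\lambda\ge2.\label{eq:sharp}
\end{align}
Here and below, the constants in $O(\cdot)$ depend only on $\sP$.

We use Talagrand's inequality \cite{talagrand96} in the form given in \cite{bobkovledoux00}. Let $\nu$ have the density $e^{-\psi}$, where $\psi(z)-\lambda'|z|^2/2$ is convex, possibly with infinite values. Then the quadratic Wasserstein distance satisfies $\mathcal W^2(\mu,\nu)\le2D(\mu\|\nu)/\lambda'$ for every $\mu$.

Split the noise as $N=N_1+Z_\lambda$, with independent Gaussian summands. Let $\mathbb P$ be the true joint law of all variables. Define $\mathbb Q$ by
\[
\frac{\mathrm d\mathbb Q}{\mathrm d\mathbb P}=v^{-n/2}\exp\Bigl(\frac{|N|^2}2-\frac{|Y|^2}{2v}\Bigr).
\]
Under $\mathbb Q$, the output $Y$ is $\mathcal N(0,vI_n)$ and independent of $X$. The power constraint gives $D(\mathbb P\|\mathbb Q)\le nC(\sP)$. The relative entropy between the two laws of $(X,N_1,S)$ is at least $I(X;S)$. By the chain rule, the average relative entropy between the two conditional laws of $Z_\lambda$ given $(X,N_1,S)$ is therefore at most $n\varepsilon$. Moreover,
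\begin{equation}
\label{eq:output}
D(\mathbb P_Y\|\mathbb Q_Y)=D(\mathbb P\|\mathbb Q)-I(X;Y)\le n\varepsilon.
\end{equation}

Under $\mathbb P$, the conditional law just mentioned is the law $\mu$ of $Z_\lambda$ given $AZ_\lambda+U$. This random measure is independent of $(X,N_1)$. Under $\mathbb Q$, the conditional law is $\mu_g$ with $g=(\sP N_1-X)/v$, where
\[
\mu_g(\mathrm dz)\propto\exp\Bigl(g^{\mathsf T}z+\frac{\sP|z|^2}{2v}\Bigr)\mu(\mathrm dz),\qquad g\in\Reals^n.
\]
Let $\Psi(g)=\E D(\mu\|\mu_g)$. With $G\sim\mathcal N(0,I_n)$ independent of $X$, let
\[
\phi(t)=\E\Psi\bigl((\sqrt tG-X)/v\bigr),\qquad\phi_0(t)=\E\Psi(\sqrt tG/v).
\]
We have shown that
\begin{equation}
\label{eq:t0}
\phi(t_0)\le n\varepsilon,\qquad t_0\triangleq\sP^2(1-1/\lambda).
\end{equation}

Each $\mu_g$ is a Gaussian law restricted to a convex set, and Talagrand's inequality applies to it with $\lambda'=\lambda-\sP/v\ge\lambda/v$. Thus
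\[
\E\mathcal W^2(\mu,\mu_g)\le2v\Psi(g)/\lambda.
\]
The gradient of $g\mapsto D(\mu\|\mu_g)$ is the difference of the means of $\mu_g$ and $\mu$, and its Hessian is $\Cov\mu_g$. The mean and the square root of the total variance are both $1$-Lipschitz with respect to $\mathcal W$. It follows that $\sqrt\Psi$ is Lipschitz with constant $\sqrt{v/(2\lambda)}$, and that
\[
\Bigl|\sqrt{\tr\nabla^2\Psi(g)}-\delta_\lambda\Bigr|\le\sqrt{2v\Psi(g)/\lambda}.
\]
In particular, $\Psi$ and its first two derivatives grow at most quadratically. By the heat equation, $\phi'(t)$ is the expectation of $\tr\nabla^2\Psi/(2v^2)$ at $(\sqrt tG-X)/v$. So $\phi$ is nondecreasing and, by Minkowski's inequality,
\begin{equation}
\label{eq:ODE}
\Bigl|v\sqrt{2\phi'(t)}-\delta_\lambda\Bigr|\le\sqrt{2v\phi(t)/\lambda}.
\end{equation}
The same holds for $\phi_0$.

From \eqref{eq:ODE} we get $\delta_\lambda^2\le4v^2\phi'+4v\phi$. Averaging over $[0,t_0]$ and using \eqref{eq:t0} proves \eqref{eq:rough}.

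Now let $\lambda\ge2$. Then $\delta_\lambda^2=O(n\varepsilon)$. By \eqref{eq:t0}, \eqref{eq:ODE}, and Gr\"onwall's inequality, $\phi=O(n\varepsilon)$ on $[0,1+\sP^2]$. The vector $G-X$ has the law of $-Y$. By \eqref{eq:output} and Talagrand's inequality, its Wasserstein distance from $\sqrt vG$ is at most $\sqrt{2vn\varepsilon}$. The Lipschitz bound on $\sqrt\Psi$ then gives
\[
\bigl|\sqrt{\phi(1)}-\sqrt{\phi_0(v)}\bigr|\le\sqrt{n\varepsilon/\lambda}.
\]
Hence $\phi_0=O(n\varepsilon)$ on $[0,v]$, and $\phi(1)=\phi_0(v)+O(n\varepsilon\lambda^{-1/2})$. By \eqref{eq:ODE}, both $\phi'$ and $\phi_0'$ equal $\delta_\lambda^2/(2v^2)+O(n\varepsilon\lambda^{-1/2})$ on their respective intervals. Integrating $\phi_0'$ from $0$ to $v$ and $\phi'$ from $1$ to $t_0$, we obtain
\[
n\varepsilon\ge\phi(t_0)=\phi_0(0)+(v+t_0-1)\frac{\delta_\lambda^2}{2v^2}+O(n\varepsilon\lambda^{-1/2}).
\]
Since $\phi_0(0)\ge0$ and $v+t_0-1=\sP v-\sP^2/\lambda$, this proves \eqref{eq:sharp}.

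\subsubsection{From estimation error to entropy}
Consider any sequence of admissible systems with $\sR\to\infty$ along which $e^{2\sR}\varepsilon$ is bounded. Then $\varepsilon\to0$, and \eqref{eq:rough} shows that $\delta_t^2/n\to0$ for every $t>1$. Fix $\lambda\ge2$. As in \eqref{eq:IMMSE},
\[
h(N\,|\,AN+U)=h(Z_\lambda\,|\,AZ_\lambda+U)+\frac12\int_1^\lambda\delta_t^2\dd t.
\]
The integral is $o(n)$ by dominated convergence, because $\delta_t^2\le n$. Theorem~\ref{thm:main}, applied to $\sqrt\lambda Z_\lambda$ and $A/\sqrt\lambda$, gives
\begin{equation}
\label{eq:gamma}
h(Z_\lambda\,|\,AZ_\lambda+U)\le\frac n2\log\frac{2\pi e\,\delta_\lambda^2}{\gamma n}+o(n)
\end{equation}
with $\gamma=\pi e/6$. By \eqref{eq:equiv},
\[
n\sR\ge I(Y;S)=I(X;S)+I(N;AN+U)\ge\frac n2\log\frac{\gamma vn}{\delta_\lambda^2}-o(n).
\]
Thus $\delta_\lambda^2/n\ge(1-o(1))\gamma ve^{-2\sR}$. We insert this into \eqref{eq:sharp}, take the limit along the sequence, and then let $\lambda\to\infty$. The result is
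\[
\varliminf e^{2\sR}\varepsilon\ge\gamma\sP/2
\]
which completes the proof of \eqref{eq:cap_limit}.

For uniform oversampling, $\sum_j\min\{p_j,1-p_j\}=n\min\{L-1,1\}$. By \eqref{eq:main} and \eqref{eq:fast}, the bound \eqref{eq:gamma} then holds with $\gamma$ equal to the maximum in \eqref{eq:cap_L}. This proves \eqref{eq:cap_L}.

\section{Conclusion}
\label{sec:conclusion}
For independently dithered uniform quantization without feedback, we have determined the best high-resolution tradeoff between output entropy and capacity, and between output entropy and mean-square error. In both cases it is attained at the Nyquist rate. Nonlinear decoding extracts much more from redundant samples than linear decoding does, but in this regime the gain does not pay for their entropy.

Several questions remain open. Our bounds are sharp only as $\sR\to\infty$ or $D\downarrow0$, and we do not claim that Nyquist sampling is exactly optimal at each finite resolution. The constant in \eqref{eq:cap_L} is only a lower bound. Corollary~\ref{cor} does not cover undithered samplers whose rows satisfy integer relations, since their cell boundaries remain correlated at all resolutions. Finally, the proof does not apply to converters with feedback, such as sigma-delta modulators.

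\appendix
\section{Proof of Lemma~\ref{lem:tri}}
\label{app:tri}
The expression in square brackets is nonnegative because the Gaussian law maximizes entropy. Since $\Gamma(w)=0$ for $w\le1/2$, we may assume $w\ge1/2$. Let $\alpha=(1-w)/w\in[0,1]$. As $h(T)=1/2$, the bracket equals
\[
\kappa-\tfrac12\log(1+\alpha)+I(T;V).
\]
It suffices to show that this is at least $\kappa-\alpha/36$.

Consider the probability density proportional to $(1-|t|)^{1+\alpha}$ on $[-1,1]$. Its variance is $\nu=2/((\alpha+3)(\alpha+4))$, and its $2k$-th moment is
\[
(2k)!\Big/\prod_{i=1}^k(\alpha+2i+1)(\alpha+2i+2).
\]
For integers $i\ge1$,
\[
(\alpha+2i+1)(\alpha+2i+2)-i(\alpha+3)(\alpha+4)=(i-1)\bigl(4i-(\alpha+1)(\alpha+2)\bigr)\ge0.
\]
Comparing power series, we see that its moment-generating function is at most $e^{\nu x^2/2}$. Equivalently,
\[
\E\bigl[(1-|T|)^\alpha e^{xT}\bigr]\le\frac{e^{\nu x^2/2}}{1+\alpha/2},\qquad x\in\Reals.
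\]

We apply the variational inequality $D(P\|P')\ge\E_Pg-\log\E_{P'}e^g$ to the conditional and unconditional laws of $T$, with
\[
g(t)=\alpha\log(1-|t|)+t\,\E[T|V]/\nu.
\]
Since $\E\log(1-|T|)=-1/2$ and $\E\bigl[\E[T|V]^2\bigr]=(1-w)/6$, we obtain
\[
I(T;V)\ge-\frac\alpha2+\log\Bigl(1+\frac\alpha2\Bigr)+\frac{\alpha(\alpha+3)(\alpha+4)}{24(1+\alpha)}.
\]
Therefore
\begin{align*}
\frac12\log(1+\alpha)-I(T;V)&\le\frac12\log\Bigl(1-\frac{\alpha^2}{(2+\alpha)^2}\Bigr)+\frac{\alpha^2(5-\alpha)}{24(1+\alpha)}\\
&\le-\frac{\alpha^2}{2(2+\alpha)^2}+\frac{\alpha^2(5-\alpha)}{24(1+\alpha)}\\
&=\frac\alpha{36}-\frac{\alpha(1-\alpha)(8-2\alpha^2-3\alpha^3)}{72(1+\alpha)(2+\alpha)^2}
\end{align*}
which is at most $\alpha/36$.

\section{Proof of Lemma~\ref{lem:sample}}
\label{app:sample}
Let $f(x,v)$ be the density of $(\xi,V)$. For $\ell>0$, define
\[
\bar f(x,v,\ell)=\frac1\ell\int_{x-\ell/2}^{x+\ell/2}f(t,v)\dd t,\qquad q(x,v,\ell)=\frac{f(x-\ell/2,v)f(x+\ell/2,v)}{\bar f(x,v,\ell)}
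\]
with $q=0$ where $\bar f=0$. Put $\omega(\ell)=\iint q\dd x\dd v$. We shall prove the lemma with
\begin{equation}
\label{eq:crd}
c=\int_0^1\omega(\ell)\dd\ell,\qquad r=\int_0^12\ell\,\omega(\ell)\dd\ell,\qquad d=\int_0^1(1-2\ell)\omega(\ell)\dd\ell.
\end{equation}

\subsection{Properties of $\omega$}
Let
\[
B(\ell)=\iint\sqrt{f(x-\ell/2,v)f(x+\ell/2,v)}\dd x\dd v.
\]
By Pr\'ekopa's theorem, $B$ is log-concave. Also $B\le B(0)=1$. By log-concavity of $f$, the average $\bar f$ is at least the geometric mean of the two endpoint values, so $\omega\le B$. The Cauchy--Schwarz inequality and $\iint\bar f\dd x\dd v=1$ give $B^2\le\omega$. Thus
\begin{equation}
\label{eq:sandwich}
B^2\le\omega\le B\le1.
\end{equation}

Fix $x$ and $v$. The function $\ell\mapsto q$ is positive and locally Lipschitz as long as $[x-\ell/2,x+\ell/2]$ lies in the interior of the support of $f(\cdot,v)$. It vanishes once the interval leaves the support. In the first range, let $\varrho(u)=f(x+\ell u,v)/\bar f$, a probability density on $[-\frac12,\frac12]$, and let $\bar u$ be its mean. We claim that, for almost every such $\ell$,
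\begin{equation}
\label{eq:monotone}
-\ell\,\frac{\partial\log q}{\partial\ell}\ge12\bar u^2.
\end{equation}

To see this, let $\chi=(\log\varrho)'$, which is nonincreasing. Put $\chi_0=\chi(-\frac12)$ and $\eta=\chi_0-\chi(\frac12)$. Differentiation and integration by parts give
\[
-\ell\,\frac{\partial\log q}{\partial\ell}=\frac\eta2+\frac{\varrho(\frac12)+\varrho(-\frac12)}2-1=\frac\eta2+\int u\chi(u)\varrho(u)\dd u\ge\chi_0\bar u
\]
where the inequality holds because $u(\chi_0-\chi(u))\le\eta/2$. If $\bar u=0$, we are done. Otherwise, by reflection, we may assume $\bar u>0$, and then $\chi_0>0$. Since $\varrho(u)e^{-\chi_0u}$ is nonincreasing, $\bar u$ is at most the mean of the density proportional to $e^{\chi_0u}$. Hence
\[
\bar u\le\tfrac12\coth(\chi_0/2)-1/\chi_0\le\chi_0/12
\]
which proves \eqref{eq:monotone}.

In particular, $q$ and $\omega$ are nonincreasing in $\ell$, so $d\ge0$. By \eqref{eq:sandwich}, $0\le r\le1$.

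\subsection{Parts i)--iii)}
All quantities in these parts, including $\omega$, are averages over $V$ of their conditional versions. We therefore fix $V$ and write $f$ for the conditional density. Let $m(a,b)=\int_a^bf$, and let $\mu(a,b)$ be the mean of $f$ restricted to $[a,b]$. Integrands are taken to be zero where $m=0$. Then
\begin{equation}
\label{eq:omega}
\int\frac{f(a)f(a+\ell)}{m(a,a+\ell)}\dd a=\frac{\omega(\ell)}\ell.
\end{equation}

Suppose that we observe an interval $[\alpha,\alpha+t]$ in which the position of $\xi$ is uniform and independent of $\xi$. Then $\alpha$ has the density $m(\alpha,\alpha+t)/t$, and the posterior is $f$ restricted to the interval and normalized. One dithered observation is the case $t=1$. Two observations are equivalent to an interval of random length $t=1-|U_0-U_0'|$, which is independent of $\xi$ and has the density $2t$ on $[0,1]$.

\emph{Part i).} An interval of length $t$ provides the information $\Phi(t)/t$, where
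\[
\Phi(t)=-\int m(\alpha,\alpha+t)\log m(\alpha,\alpha+t)\dd\alpha.
\]
Differentiating in each endpoint shows that
\[
-m(\alpha,\beta)\log m(\alpha,\beta)=\int_\alpha^\beta f(b)\left[-1-\log m(-\infty,b)+\int_{-\infty}^\alpha\frac{f(a)}{m(a,b)}\dd a\right]\mathrm db.
\]
We set $\beta=\alpha+t$ and integrate over $\alpha$. The first two terms cancel, since $-\int f(b)\log m(-\infty,b)\dd b=1$. For given $a<b$, the admissible values of $\alpha$ form an interval of length $\min\{t,b-a\}$. By \eqref{eq:omega},
\[
\Phi(t)=\int_0^\infty\min\{t,\ell\}\frac{\omega(\ell)}\ell\dd\ell.
\]
The information added by the second observation is thus
\[
2\int_0^1\Phi(t)\dd t-\Phi(1)=\int_0^1(1-\ell)\omega(\ell)\dd\ell=\frac{c+d}2.
\]

\emph{Part ii).} We have $\partial\mu/\partial a=f(a)(\mu-a)/m$ and $\partial\mu/\partial b=f(b)(b-\mu)/m$. For an interval of length $t$, the expected flux is therefore
\begin{align*}
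&\frac1t\int f(b)\bigl(b-\mu(b-t,b)\bigr)\dd b+\frac1t\int f(a)\bigl(\mu(a,a+t)-a\bigr)\dd a\\
&\qquad=\frac1t\iint_{0<b-a<t}\frac{f(a)f(b)}{m(a,b)}\bigl[(\mu-a)+(b-\mu)\bigr]\dd a\dd b=\frac1t\int_0^t\omega(\ell)\dd\ell.
\end{align*}
For $t=1$ this is $c$. Its average under the density $2t$ is $2\int_0^1(1-\ell)\omega(\ell)\dd\ell=c+d$.

\emph{Part iii).} Differentiating first in the right and then in the left endpoint gives
\[
\int_\alpha^\beta\bigl(x-\mu(\alpha,\beta)\bigr)^2f(x)\dd x=2\iint_{\alpha<a<b<\beta}\frac{f(a)f(b)}{m(a,b)}\bigl(b-\mu(a,b)\bigr)\bigl(\mu(a,b)-a\bigr)\dd a\dd b.
\]
With $\ell=b-a$, the product of the last two factors is $\ell^2(\frac14-\bar u^2)$. We set $\beta=\alpha+1$ and integrate over $\alpha$ to obtain
\[
12\mmse(\xi\,|\,\xi+U_0)=\int\!\!\int_0^16\ell(1-\ell)(1-4\bar u^2)\,q\dd\ell\dd x.
\]
By \eqref{eq:monotone} and integration by parts, for every $x$,
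\[
\int_0^124\ell(1-\ell)\bar u^2q\dd\ell\le\int_0^12\ell^2(1-\ell)\,(-\mathrm dq)=\int_0^1(4\ell-6\ell^2)\,q\dd\ell.
\]
The Stieltjes integral includes a possible downward jump of $q$, whose contribution is nonnegative. Since $6\ell(1-\ell)-(4\ell-6\ell^2)=2\ell$, Part~iii) follows.

\subsection{Part iv)}
We return to the joint density, whose log-concavity is needed here. Define the weighted averages
\[
y=\int_0^{1/2}4(1-2\ell)\omega(\ell)\dd\ell,\qquad z=\int_{1/2}^14(2\ell-1)\omega(\ell)\dd\ell.
\]
Then $d=(y-z)/4$. The probability densities $4(1-2\ell)^+$, $2\ell$, and $4(2\ell-1)^+$ on $[0,1]$ increase stochastically in this order. As $\omega$ is nonincreasing, $z\le r\le y$.

Let $b=B(1/2)$. By log-concavity, $B(\ell)\ge b^{2\ell}$ for $\ell\le1/2$, and $B(\ell)\le b^{2\ell}$ for $\ell\ge1/2$. By \eqref{eq:sandwich} and Jensen's inequality,
\[
y\ge\int_0^{1/2}4(1-2\ell)b^{4\ell}\dd\ell\ge b^{2/3}.
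\]
Bounding $b^{2\ell}$ by its chord on $[\frac12,1]$ gives $z\le(b+2b^2)/3$. Hence
\begin{equation}
\label{eq:g}
z\le g(y)\triangleq\frac{y^{3/2}+2y^3}3.
\end{equation}
The function $g$ is convex, with
\[
g(0)=0,\qquad g(0.5)<0.21,\qquad g(0.78)=0.54599\ldots<0.546,\qquad g(1)=1.
\]
By \eqref{eq:min}, we must show that $\min\{\kappa r,(1-r)/36\}\le0.216\,d$. We distinguish three cases.

If $y\le0.5$, then $z\le0.42y$. So $d\ge0.145y\ge0.145r$, and $\kappa r\le0.16\,d$.

If $0.5\le y\le0.78$, then concavity of $y-g(y)$ gives $y-z\ge0.234$. So $d\ge0.0585$, and
\[
\min\left\{\kappa r,\frac{1-r}{36}\right\}\le\frac\kappa{1+36\kappa}<0.01262<0.216\cdot0.0585.
\]

If $y\ge0.78$, then convexity gives $1-z\ge\frac{0.454}{0.22}(1-y)$. So $y-z\ge\frac{0.234}{0.454}(1-z)$, and
\[
\frac{1-r}{36}\le\frac{1-z}{36}\le\frac{0.454}{9\cdot0.234}\,d\le0.216\,d.
\]
This proves the first inequality of Part~iv).

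For the second, log-concavity and $B(0)=1$ imply $B(s+t)\le B(s)B(t)$ for $s,t\ge0$. By \eqref{eq:sandwich},
\[
r\le2\int_0^1\ell B(\ell)\dd\ell=2\iint_{s,t\ge0,\ s+t\le1}B(s+t)\dd s\dd t\le2\Bigl(\int_0^1B(\ell)\dd\ell\Bigr)^2
\]
and
\[
c\ge\int_0^{1/2}B(\ell)^2\dd\ell\ge\int_0^{1/2}B(2\ell)\dd\ell=\frac12\int_0^1B(\ell)\dd\ell.
\]
Thus $r\le8c^2$.

\begin{thebibliography}{99}
\bibitem{koch14} T.~Koch, ``On the capacity of the dither-quantized Gaussian channel,'' arXiv:1401.6787, 2014.
\bibitem{asw26} H.~Atrsaei, M.~Sarkiss, and M.~Wigger, ``Channel capacity under the subtractive dithered quantization model,'' arXiv:2606.28842, 2026.
\bibitem{kochlapidoth10} T.~Koch and A.~Lapidoth, ``Increased capacity per unit-cost by oversampling,'' arXiv:1008.5393, 2010.
\bibitem{homri18} A.~Homri, M.~Peleg, and S.~Shamai (Shitz), ``Oblivious fronthaul-constrained relay for a Gaussian channel,'' \emph{IEEE Trans. Commun.}, vol.~66, no.~11, 2018.
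\bibitem{gishpierce68} H.~Gish and J.~N. Pierce, ``Asymptotically efficient quantizing,'' \emph{IEEE Trans. Inf. Theory}, vol.~14, 1968.
\bibitem{ziv85} J.~Ziv, ``On universal quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, 1985.
\bibitem{zamirfeder92} R.~Zamir and M.~Feder, ``On universal quantization by randomized uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, 1992.
\bibitem{zamirfeder96} R.~Zamir and M.~Feder, ``On lattice quantization noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~42, 1996.
\bibitem{zamirfeder95} R.~Zamir and M.~Feder, ``Rate-distortion performance in coding bandlimited sources by sampling and dithered quantization,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, 1995.
\bibitem{zamirfeder93} R.~Zamir and M.~Feder, ``A generalization of the entropy power inequality with applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, 1993.
\bibitem{kipnis18} A.~Kipnis, Y.~C. Eldar, and A.~J. Goldsmith, ``Fundamental distortion limits of analog-to-digital compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~64, 2018.
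\bibitem{thaovetterli94} N.~T. Thao and M.~Vetterli, ``Deterministic analysis of oversampled A/D conversion and decoding improvement based on consistent estimates,'' \emph{IEEE Trans. Signal Process.}, vol.~42, 1994.
\bibitem{goyal98} V.~K. Goyal, M.~Vetterli, and N.~T. Thao, ``Quantized overcomplete expansions in $\Reals^N$: Analysis, synthesis, and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{rangangoyal01} S.~Rangan and V.~K. Goyal, ``Recursive consistent estimation with bounded noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, 2001.
\bibitem{cvetkovicvetterli98} Z.~Cvetkovi\'c and M.~Vetterli, ``Error-rate characteristics of oversampled analog-to-digital conversion,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, 1998.
\bibitem{bbn03} K.~Ball, F.~Barthe, and A.~Naor, ``Entropy jumps in the presence of a spectral gap,'' \emph{Duke Math. J.}, vol.~119, 2003.
\bibitem{akt04} A.~Ashikhmin, G.~Kramer, and S.~ten Brink, ``Extrinsic information transfer functions: Model and erasure channel properties,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.
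\bibitem{carlencordero09} E.~A. Carlen and D.~Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol.~19, 2009.
\bibitem{gsv05} D.~Guo, S.~Shamai (Shitz), and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, 2005.
\bibitem{prekopa73} A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, 1973.
\bibitem{talagrand96} M.~Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol.~6, 1996.
\bibitem{bobkovledoux00} S.~G. Bobkov and M.~Ledoux, ``From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities,'' \emph{Geom. Funct. Anal.}, vol.~10, 2000.
\end{thebibliography}
\end{document}
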